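\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Definition}{Definition}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cinP{\stackrel{P}{\to}}
\def\eps{\varepsilon}
\def\cS{\mathcal{S}}

\begin{document}

\title[QQ Plots and the Validation of a Heavy Tail]{QQ Plots, Thresholds\\ and the Validation of a Heavy Tailed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to check whether an iid sample has a heavy tail is to plot the logarithms of its $k_n$ largest values against exponential quantiles and see whether the plot is straight up to sampling error. We determine how large $k_n$ must be for this to work. Say that a check \emph{validates} regular variation if it accepts each Pareto law with probability eventually bounded away from $0$, and rejects each law without a regularly varying tail of negative index with probability tending to $1$ along some subsequence of sample sizes. Let $k_n$ increase to $\infty$, with $k_n/n$ tending to $0$ and decreasing up to a constant factor. Then straightness validates regular variation if and only if $\sum 1/(n\sqrt{k_n})<\infty$, and no scale invariant check of the $k_n$ largest values does better. For checks of these values that need not be scale invariant, the exact condition is $\sum 1/(n\log n\sqrt{k_n})<\infty$. If any number $k\ge k_n$ of points may be chosen after seeing the data and straightness is judged by a Kolmogorov--Smirnov band, the exact condition is $\liminf k_n/\sqrt n>0$. The first and third conditions also govern validation of the extreme value condition by generalized Pareto plots. Finally, if $k_n$ is regularly varying with index in $(0,1)$, then for every distribution that passes a correlation check with the nominal probability, the least squares slope is asymptotically normal about the reciprocal of the tail index. This fails for index $0$.
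\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be iid positive random variables with distribution $F$. A first question about such data is whether they are heavy tailed, in the sense that
\begin{equation}\label{eqn:RV}
\bar F(x):=1-F(x)=x^{-\alpha}L(x)
\end{equation}
for some $\alpha\in(0,\infty)$ and some slowly varying $L$. Write $Y_{(1)}\ge\dots\ge Y_{(n)}$ for the ordered values of $\log X_i$. The usual tool is the thresholded QQ plot
\begin{equation}\label{eqn:plot}
\cS_{n,k}:=\{(x_j,Y_{(j)}):1\le j\le k\},\qquad x_j:=\log(n/j).
\end{equation}
\citet{das:resnick:2008} treat this plot as a random closed set. Assuming \eqref{eqn:RV}, $k=k_n\to\infty$ and $k_n/n\to0$, they show that after translation to the origin it converges in probability to a ray of slope $1/\alpha$. They also raise the question of how the plot can be used to validate \eqref{eqn:RV}.

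Validation needs the opposite implication, from the plot to the distribution. The classical converse is that of \citet{mason:1982}: if the Hill estimator converges to a positive constant, then \eqref{eqn:RV} holds. See also \citet{ghosh:resnick:2011} for mean excess plots converging to a fixed line. These results assume that the slope settles down. A check for straightness does not examine this. It asks only whether the points are as close to \emph{some} line as sampling error allows, and the line may change with $n$. The size of the sampling error is known when the model and a second order condition hold; see \citet{das:ghosh:2013} for confidence bands, and \citet{dietrich:2002} and \citet{drees:2006} for tests of the extreme value condition. We know of no result that says when such checks exclude \emph{all} distributions outside the model.

We answer this question, with no assumption on $F$. Say that $F$ \emph{passes} a check if its acceptance probability has positive lower limit as $n\to\infty$. The check \emph{validates} regular variation if all Pareto laws pass and every $F$ that passes satisfies \eqref{eqn:RV}. Thus every other $F$ is rejected with probability tending to $1$ along a subsequence. We assume that $k_n$ increases to $\infty$ and that $k_n/n$ tends to $0$ and is decreasing up to a constant factor. The number of points needed turns out to depend strongly on how the plot is used.

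Section \ref{sec:prelim} contains preliminaries. In Section \ref{sec:fixed} the number $k_n$ is fixed in advance. We show that straightness up to sampling error validates regular variation if and only if
\begin{equation}\label{eqn:first}
\sum_n\frac1{n\sqrt{k_n}}<\infty,
\end{equation}
so slightly more than $(\log n)^2$ points are needed. When the series diverges, no scale invariant check of the $k_n$ largest observations can validate. The translation that is removed in the random set limit also carries information. If the position of the plot may be used, then validation from the $k_n$ largest observations is possible if and only if
\begin{equation}\label{eqn:second}
\sum_n\frac1{n\log n\,\sqrt{k_n}}<\infty,
\end{equation}
so slightly more than $(\log\log n)^2$ points suffice.

In practice the threshold is picked after looking at the data; see \citet{clauset:2009} and \citet{drees:2020}. In Section \ref{sec:free} we accept the model whenever the plot lies in a Kolmogorov--Smirnov band around a line for some $k\ge k_n$. This freedom is expensive. The check validates regular variation if and only if
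\begin{equation}\label{eqn:third}
\liminf_{n\to\infty}k_n/\sqrt n>0 .
\end{equation}
We also find the exponent that replaces $1/2$ for bands with a power weight.

Section \ref{sec:gp} shows that \eqref{eqn:first} and \eqref{eqn:third} are also the exact conditions for generalized Pareto plots to validate membership of a maximal domain of attraction. Section \ref{sec:ls} returns to the least squares line. If $k_n$ is regularly varying with index in $(0,1)$, then passing the correlation check with the nominal probability is \emph{equivalent} to a second order condition, and this condition makes the usual confidence interval for $1/\alpha$ asymptotically correct. For slowly varying $k_n$ the check gives no such guarantee.

Three of our tools are borrowed. Summing the differences of affine approximations over successive scales is a classical argument in regularity theory \citep{campanato:1964}. Topological criteria for the existence of consistent procedures go back to \citet{lecam:schwartz:1960} and \citet{dembo:peres:1994}. Undetectable perturbations of a Pareto tail were used for lower bounds by \citet{hall:welsh:1984}.

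\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes finite constants that may change from line to line. They do not depend on $n$ or on the level $i$ introduced below.

\subsection{The population QQ curve and regular variation}
Put
\[
Q(t):=F^{\leftarrow}(1-e^{-t}),\qquad V(t):=\log Q(t),\qquad t>0.
\]
We may take $X_i=Q(T_i)$ with $T_i$ iid unit exponential. Then $Y_{(j)}=V(T_{(j)})$, where $T_{(1)}\ge\dots\ge T_{(n)}$. The Pareto laws are those with $V(t)=a+\gamma t$, where $a\in\R$ and $\gamma>0$. Condition \eqref{eqn:RV} holds with $\alpha=1/\gamma$ if and only if
\begin{equation}\label{eqn:Vinc}
V(t+x)-V(t)\to\gamma x\quad(t\to\infty),\qquad 0\le x\le1 .
\end{equation}
More generally, $V(t+1)-V(t)$ converges whenever $F$ is in a maximal domain of attraction \citep[Chapter 1]{dehaan:ferreira:2006}. We call $F$ \emph{oscillating} if $V(t+1)-V(t)$ has no limit. An oscillating $F$ is in no domain of attraction.

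\subsection{Checks and validation}

\begin{Definition}\label{def:validate}
A \emph{check} is a sequence of events $A_n=[(X_1,\dots,X_n)\in B_n]$ with $B_n$ Borel. We read $A_n$ as acceptance. A distribution $F$ \emph{passes} if $\liminf_n P_F(A_n)>0$. The check \emph{validates regular variation} if every Pareto law passes and every $F$ that passes satisfies \eqref{eqn:RV}. It is \emph{scale invariant} if each $B_n$ is invariant under multiplication by positive constants.
\end{Definition}

One cannot require in addition that every regularly varying tail should pass. This makes precise a point argued informally by \citet{voitalov:2019}.

\begin{Proposition}\label{prop:nogo}
If every $F$ satisfying \eqref{eqn:RV} passes a check, then so does some oscillating $F$.
\end{Proposition}

\begin{proof}
Consider the Banach space of continuous functions on $[0,\infty)$ with a finite limit at $\infty$, under the sup norm, and its open subset $\{h:\inf h>0\}$. Let $P_h$ correspond to $V(t)=\int_0^th$. By Scheff\'e's lemma $h\mapsto P_h(A_n)$ is continuous. So the sets $\{h:P_h(A_n)\ge1/N\text{ for all }n\ge N\}$ are relatively closed, and by \eqref{eqn:Vinc} they cover the open subset. By Baire's theorem one of them contains a ball, with center $h_0$ and radius $2\delta$, say. Let $h(t)=h_0(t)+\delta\sin t$. The function $h_0(t)+\delta\sin(t\wedge m)$ lies in the ball, and the law it defines is within $e^{-m}$ in total variation of the law defined by $h$. Letting $m\to\infty$ gives $P_h(A_n)\ge1/N$ for all $n\ge N$. The law defined by $h$ is oscillating.
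\end{proof}

\subsection{The number of upper order statistics}
Throughout, $k_n\in\{1,\dots,n\}$ is nondecreasing and, for some constant $D$,
\begin{equation}\label{eqn:K}
k_n\to\infty,\qquad k_n/n\to0,\qquad k_m/m\le Dk_n/n\quad(m\ge n).
\end{equation}
The plot $\cS_{n,k_n}$ starts at the abscissa $t_n:=\log(n/k_n)$. For large integers $i$ set
\[
n_i:=\max\{n:t_n\le i\},\qquad K_i:=k_{n_i}.
\]
Then $K_i$ is nondecreasing and tends to $\infty$. Since $t_{n+1}\le t_n+1/n$, we have $t_{n_i}=i+o(1)$, that is, $n_i\sim K_ie^i$.

\begin{Lemma}\label{lem:series}
Condition \eqref{eqn:first} is equivalent to $\sum K_i^{-1/2}<\infty$, and \eqref{eqn:second} is equivalent to $\sum i^{-1}K_i^{-1/2}<\infty$.
\end{Lemma}

\begin{proof}
For $n_i<n\le n_{i+1}$, \eqref{eqn:K} gives $D^{-1}e^{-i-1}n\le k_n\le K_{i+1}$. Also $\liminf n_{i+1}/n_i\ge e$. Hence for large $i$,
\[
\tfrac12K_{i+1}^{-1/2}\le\sum_{n_i<n\le n_{i+1}}\frac1{n\sqrt{k_n}}\le Ce^{i/2}n_i^{-1/2}\le CK_i^{-1/2}.
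\]
This proves the first claim. On the same block $i\le\log n\le i+1+\log K_{i+1}$. The upper bound is at most $2(i+1)$ unless $K_{i+1}>e^{i+1}$, and the indices for which that happens contribute a finite amount to $\sum i^{-1}K_i^{-1/2}$. This proves the second claim.
\end{proof}

\subsection{Order statistics and their Gaussian limits}
Let $W$ be a standard Brownian motion and $W^\circ$ a Brownian bridge. The variables $U_{j:n}=e^{-T_{(j)}}$ are uniform order statistics. We use two standard facts \citep{shorack:wellner:1986}. For $0\le\nu<1/2$,
\begin{equation}\label{eqn:weighted}
\sqrt n\max_{1\le j\le n}\frac{|U_{j:n}-j/n|}{(j/n)^\nu}\Rightarrow\sup_{0<u\le1}\frac{|W^\circ(u)|}{u^\nu}=:\Xi_\nu<\infty .
\end{equation}
For $k=k_n$, in the sense of uniform convergence on compact subsets of $(0,1]$,
\begin{equation}\label{eqn:tailproc}
\sqrt k\,\bigl(T_{(\lceil ku\rceil)}-x_{\lceil ku\rceil}\bigr)\Rightarrow W(u)/u .
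\end{equation}
Both follow from Donsker's theorem and the H\'ajek--R\'enyi inequality, on writing $U_{j:n}=\Gamma_j/\Gamma_{n+1}$ with $\Gamma_j$ the partial sums of iid unit exponentials. This representation also gives $\max_j nU_{j:n}/j=O_P(1)$.

A centered Gaussian law on a separable Banach space gives positive mass to every ball about $0$. By Anderson's inequality, it gives no larger mass to any translate of that ball. See \citet{bogachev:1998}. In particular $P[\Xi_\nu<c]>0$ for all $c>0$. We need a strict form of Anderson's inequality.

\begin{Lemma}\label{lem:anderson}
Let $Z$ be a centered Gaussian element of a separable Hilbert space, not almost surely $0$. The distribution function of $\|Z\|^2$ is continuous, and strictly increasing on $[0,\infty)$. If $r>0$ and $d\ge0$, then
\[
P[\|Z+g\|^2+d\le r]<P[\|Z\|^2\le r]\qquad\text{unless $g=0$ and $d=0$.}
\]
\end{Lemma}

\begin{proof}
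In an orthonormal eigenbasis of the covariance the coordinates of $Z$ are independent. One of them is nondegenerate, and the vector of the others charges every ball about $0$. This gives the first claim, and with it the case $g=0$. If $g\ne0$, number the basis so that $g_1\ne0$, and write $Z=(Z_1,Z')$. Anderson's inequality, applied conditionally on $Z_1$, bounds the left side by $P[(Z_1+g_1)^2+\|Z'\|^2\le r]$. If $Z_1=0$ almost surely, use the first claim. Otherwise condition on $Z'$. Removing the shift $g_1$ strictly increases the conditional probability on the event $[\|Z'\|^2<r]$, which has positive probability.
\end{proof}

\subsection{Tails that imitate a Pareto law}
Put $\psi(z):=z-1-\log z$, so that $0\le\psi(z)\le(z-1)^2/z$, and put $\tau_n:=t_n-1$.

\begin{Lemma}\label{lem:imitate}
Suppose $V$ is increasing and locally bi-Lipschitz on some half line $[t_0,\infty)$, and that numbers $\gamma_n>0$ satisfy
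\[
k_n\int_0^\infty\psi\bigl(V'(\tau_n+x)/\gamma_n\bigr)e^{-x}\,dx\to0 .
\]
Then the law of $(Y_{(1)},\dots,Y_{(k_n)})$ is at total variation distance $o(1)$ from its law under the Pareto distribution with curve $\Lambda_n(t)=V(\tau_n)+\gamma_n(t-\tau_n)$.
\end{Lemma}

\begin{proof}
Let $R(t)=t$ for $t\le\tau_n$ and $R=\Lambda_n^{-1}\circ V$ on $[\tau_n,\infty)$. If $T$ is unit exponential, $R(T)$ has density $e^{-t}/R'(t)$ at the point $R(t)$, and $\E R(T)=\E R'(T)$. So the Kullback--Leibler divergence of the law of $R(T)$ from that of $T$ is
\[
\E\bigl(R(T)-T-\log R'(T)\bigr)=\E\psi(R'(T))=e^{-\tau_n}\int_0^\infty\psi\bigl(V'(\tau_n+x)/\gamma_n\bigr)e^{-x}\,dx .
\]
This is $o(1/n)$, because $ne^{-\tau_n}=ek_n$. By Pinsker's inequality the samples $(\Lambda_n(R(T_i)))_{i\le n}$ and $(\Lambda_n(T_i))_{i\le n}$ are at distance $o(1)$. The first has the same $k_n$ largest values as $(V(T_i))_{i\le n}$ when $T_{(k_n)}>\tau_n$, and this event has probability tending to $1$.
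\end{proof}

\section{QQ plots with a fixed threshold: Straightness up to sampling error}\label{sec:fixed}

In this section $k=k_n$. We first make straightness precise. Then we treat checks that ignore the position of the plot, and finally checks that use it.

\subsection{Measuring straightness}\label{subsec:measure}
Fix $M\ge4$ and let $J_n:=\{j:ke^{-M}\le j\le k\}$. These indices give the part of the plot above the window $[t_n,t_n+M]$. Let $r_n$ be the correlation coefficient of the points $(x_j,Y_{(j)})$, $j\in J_n$, with $r_n=0$ if their ordinates coincide. Define
\begin{equation}\label{eqn:stats}
\Delta_n:=k(1-r_n^2),\qquad \beta_n:=\inf_\ell\sum_{j\in J_n}1\wedge\bigl(\ell(Y_{(j)})-x_j\bigr)^2 .
\end{equation}
Here $\ell$ ranges over the functions $\ell(y)=(y-a)/\gamma$ with $a\in\R$ and $\gamma>0$. We identify $\ell$ with the line $y=a+\gamma x$ and call $\gamma$ its slope. Thus $\beta_n$ is a sum of truncated squared horizontal residuals.

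\begin{Remark}\label{rem:standard}
The usual ways of accepting a plot force $\beta_n$ to be bounded. Regressing the abscissa on the ordinate shows that $\beta_n\le M^2\Delta_n$. Next, $ne^{-\ell(y)}$ is the rank that the line predicts for the value $y$. Suppose a Kolmogorov--Smirnov or Cram\'er--von Mises test with a fixed critical value accepts a fitted Pareto tail, by whatever method the parameters were estimated. Then $\sum_{j\le k}(ne^{-\ell(Y_{(j)})}-j)^2\le Ck^2$ for some $\ell$. Since $1\wedge|z|\le2|e^{-z}-1|$, this gives $\beta_n\le4e^{2M}C$.
\end{Remark}

To describe the limits under a Pareto law, identify a vector $(z_j)_{j\in J_n}$ with the function in $L^2(0,1)$ that equals $z_j$ on $((j-1)/k,j/k]$ for $j\in J_n$ and vanishes elsewhere. Let $\Pi_n$ be the projection onto the orthogonal complement of the vectors $(1)$ and $(\log(k/j))$. It converges in operator norm to the projection $\Pi$ onto the orthogonal complement of $1_{[e^{-M},1]}(u)$ and $1_{[e^{-M},1]}(u)\log u$. By \eqref{eqn:tailproc},
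\[
Z_n:=\bigl(\sqrt k\,(T_{(j)}-x_j)\bigr)_{j\in J_n}\Rightarrow Z:=1_{[e^{-M},1]}(u)\,W(u)/u\qquad\text{in }L^2(0,1).
\]
Suppose that for some lines $\ell_n$ the vectors $G_n:=(\sqrt k\,(\ell_n(Y_{(j)})-T_{(j)}))_{j\in J_n}$ satisfy $\|G_n\|=O_P(1)$. Since $1-r_n^2$ is the ratio of the residual to the total sum of squares,
\begin{equation}\label{eqn:Deltarep}
\Delta_n=\frac{\|\Pi_n(Z_n+G_n)\|^2}{v+o_P(1)},\qquad v:=\min_{b\in\R}\int_{e^{-M}}^1(\log u-b)^2\,du .
\end{equation}
For a Pareto law we can take $G_n=0$. Then
\begin{equation}\label{eqn:null}
\Delta_n\Rightarrow\Delta:=\|\Pi Z\|^2/v,\qquad\beta_n\le\|Z_n\|^2\Rightarrow\|Z\|^2 .
\end{equation}
So every Pareto law passes $[\Delta_n\le c]$ and $[\beta_n\le c]$, for each $c>0$.

The next lemma transfers straightness from the sample to the population. It needs only one good outcome for each $n$, and it allows $F$ to have atoms and gaps.

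\begin{Lemma}\label{lem:transfer}
If $F$ passes $[\beta_n\le c]$, then for each large $i$ there is a line $\ell_i$ such that $e_i(t):=\ell_i(V(t))-t$ satisfies
\begin{equation}\label{eqn:transfer}
\int_{i+1}^{i+3}e_i(t)^2\,dt\le\frac C{K_i},\qquad\sup_{i+1\le t\le i+3}|e_i(t)|\le CK_i^{-1/3}.
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eqn:tailproc} we can choose $B$ so that, for all large $n$, the event $[\beta_n\le c]$ meets the event $[\max_{j\in J_n}|T_{(j)}-x_j|\le\eta]$, where $\eta=B/\sqrt k$. Fix an outcome in the intersection and a line $\ell$ for which the sum in \eqref{eqn:stats} is at most $c+1$. Put $\varphi=\ell\circ V$ and $\rho_j=\varphi(T_{(j)})-x_j$.

For $t\in I:=[t_n+\frac14,t_n+\frac{15}4]$ let $j^+=\lfloor ne^{-t-\eta}\rfloor$ and $j^-=\lceil ne^{-t+\eta}\rceil$. For large $n$ both belong to $J_n$, and $T_{(j^-)}\le t\le T_{(j^+)}$. Since $\varphi$ is nondecreasing,
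\[
\rho_{j^-}-\eta-C/k\le\varphi(t)-t\le\rho_{j^+}+\eta+C/k .
\]
Each index equals $j^+$ or $j^-$ on a set of $t$ of length at most $C/k$. Therefore
\[
\int_I1\wedge(\varphi(t)-t)^2\,dt\le C/k .
\]
Now let $t\in[t_n+\frac12,t_n+\frac72]$ and $0<\delta\le1/4$. If $\varphi(t)-t\ge2\delta$, then $\varphi(u)-u\ge\delta$ on $[t,t+\delta]$, and so $\delta^3\le C/k$. If $\varphi(t)-t\le-2\delta$, use $[t-\delta,t]$ instead. Hence $|\varphi(t)-t|\le Ck^{-1/3}$ on $[t_n+\frac12,t_n+\frac72]$, and the truncation can be dropped there. Take $n=n_i$.
\end{proof}

The proof uses only the monotonicity of $\varphi$. It therefore applies when the infimum in \eqref{eqn:stats} is taken over any other family of nondecreasing functions with values in $[-\infty,\infty]$, and it produces $\ell_i$ in the family used for $n=n_i$.

\subsection{Scale invariant checks}

\begin{Theorem}\label{thm:fixed}
Assume \eqref{eqn:K} and let $c>0$. The following are equivalent.
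\begin{enumerate}
\item $\sum_n1/(n\sqrt{k_n})<\infty$.
\item The check $[\beta_n\le c]$ validates regular variation.
\item The check $[\Delta_n\le c]$ validates regular variation.
\item Some scale invariant check that depends only on the $k_n$ largest observations validates regular variation.
\end{enumerate}
If {\rm(1)} fails, every scale invariant check of the $k_n$ largest observations that is passed by all Pareto laws is also passed by an oscillating distribution.
\end{Theorem}

\begin{proof}
Assume (1), let $F$ pass $[\beta_n\le c]$, and let $\gamma_i$ be the slope of the line $\ell_i$ in Lemma \ref{lem:transfer}. Let $\sigma_i$ be the standard deviation of $V(t)$ when $t$ is uniform on $[i+2,i+3]$. Both $\ell_i$ and $\ell_{i+1}$ approximate on this interval, so \eqref{eqn:transfer} gives
\[
\sigma_i/\gamma_i=12^{-1/2}+O(K_i^{-1/2}),\qquad\sigma_i/\gamma_{i+1}=12^{-1/2}+O(K_i^{-1/2}).
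\]
Thus $|\log(\gamma_{i+1}/\gamma_i)|\le CK_i^{-1/2}$, and by Lemma \ref{lem:series}, $\gamma_i\to\gamma\in(0,\infty)$. For $t\in[i+1,i+2]$ and $x\in[0,1]$,
\[
V(t+x)-V(t)=\gamma_i\bigl(x+e_i(t+x)-e_i(t)\bigr)\to\gamma x .
\]
This is \eqref{eqn:Vinc}. So (1) implies (2) for every $c$, and then (3) by Remark \ref{rem:standard}. Each of (2) and (3) implies (4).

It remains to prove the last assertion. Let $(A_n)$ be a check of the $k_n$ largest observations that is passed by all Pareto laws. The Pareto law $P_{a,\gamma}$ is continuous in $(a,\gamma)$ in total variation. So the sets $\{(a,\gamma):P_{a,\gamma}(A_n)\ge1/N\text{ for all }n\ge N\}$ are closed in $\R\times(0,\infty)$ and cover it. By Baire's theorem there are $N$, $a_0$ and $0<\gamma_-<\gamma_+$ such that
\begin{equation}\label{eqn:baire}
P_{a_0,\gamma}(A_n)\ge1/N\qquad(n\ge N,\ \gamma_-\le\gamma\le\gamma_+).
\end{equation}
If the check is scale invariant, this holds with $a_0$ replaced by any real number.

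Suppose (1) fails. By Lemma \ref{lem:series} we can choose $\delta_i\downarrow0$ with $\sum\delta_iK_{i+2}^{-1/2}=\infty$. Let $w$ be a nonincreasing function on $[0,\infty)$, bounded by $\gamma_-/2$, that equals $\delta_iK_{i+2}^{-1/2}$ on $[i,i+1)$ for large $i$. If $\tau_n\in[i,i+1)$, then $t_n<i+2$ and so $k_n\le K_{i+2}$. Hence
\begin{equation}\label{eqn:w}
k_nw(\tau_n)^2\to0,
\end{equation}
while $\int_0^\infty w=\infty$. Let $h(t)$ move back and forth between $\gamma_-$ and $\gamma_+$ with speed $w(t)$, so that it reaches each end infinitely often. Put $V(t)=\int_0^th$. Since $V(t+1)-V(t)-h(t)\to0$, the corresponding $F$ is oscillating. On the other hand, $|V'(\tau_n+x)-h(\tau_n)|\le xw(\tau_n)$. By \eqref{eqn:w}, Lemma \ref{lem:imitate} applies with $\gamma_n=h(\tau_n)$, and \eqref{eqn:baire} gives $\liminf P_F(A_n)\ge1/N$.
\end{proof}

\begin{Example}
Suppose $|(\log V')'(t)|\le C/t$ for large $t$, as for the exponential, Weibull and lognormal distributions. With $\gamma_n=V'(\tau_n)$, the integral in Lemma \ref{lem:imitate} is $O(\tau_n^{-2})$. So if $k_n=o((\log n)^2)$, then $\Delta_n\Rightarrow\Delta$ exactly as for Pareto data, although all moments of $F$ are finite.
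\end{Example}

\begin{Example}
Take $k_n=\lfloor(\log n)^3\rfloor$ for large $n$. Then $[\Delta_n\le c]$ validates regular variation. It also has the correct asymptotic level for a wide class of heavy tails. Suppose that in \eqref{eqn:RV},
\[
\log L(e^y)=H(y)+O(y^{-2}),\qquad H'(y)\to0,\qquad H''(y)=O(y^{-2}).
\]
This includes $L(x)=C+O(x^{-\epsilon})$ for any $\epsilon>0$, powers of $\log x$, and the log-gamma laws. Then $t=\alpha V(t)-H(V(t))+O(t^{-2})$. If $\ell_n$ is the tangent to $y\mapsto\alpha y-H(y)$ at $V(t_n)$, then $\ell_n(V(t))=t+O(t_n^{-2})$ on $[t_n-1,t_n+M+1]$. Since $\sqrt{k_n}\,t_n^{-2}\to0$, \eqref{eqn:Deltarep} gives $\Delta_n\Rightarrow\Delta$.
\end{Example}

\subsection{Checks that use the position of the plot}
For Pareto data the plot moves off to infinity along a fixed line. This suggests requiring that the fitted line, extended backwards, pass not too far from the origin. Define $\beta_n^*$ as in \eqref{eqn:stats}, but with the infimum restricted to lines with $|\ell(0)|\le\sqrt{t_n}$.

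\begin{Theorem}\label{thm:position}
Assume \eqref{eqn:K} and let $c>0$. The following are equivalent.
\begin{enumerate}
\item $\sum_n1/(n\log n\,\sqrt{k_n})<\infty$.
\item The check $[\beta_n^*\le c]$ validates regular variation.
\item Some check that depends only on the $k_n$ largest observations validates regular variation.
\end{enumerate}
\end{Theorem}

\begin{proof}
Assume (1). The true line of a Pareto law is admissible for large $n$, so all Pareto laws pass by \eqref{eqn:null}. Let $F$ pass. Lemma \ref{lem:transfer} gives lines $\ell_i$, with slopes $\gamma_i$, such that $b_i:=-\ell_i(0)=O(\sqrt i)$ and
\[
V(t)=\gamma_i\bigl(t+b_i+e_i(t)\bigr),\qquad i+1\le t\le i+3 .
\]
Put $v_i=\int_{i+1}^{i+2}V$. Integrating over the two halves of this interval gives
\[
v_i=\gamma_i\bigl(i+\tfrac32+b_i+O(K_i^{-1/2})\bigr),\qquad v_{i+1}-v_i=\gamma_i\bigl(1+O(K_i^{-1/2})\bigr).
\]
So $v_i>0$ for large $i$, and
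\[
\frac{v_{i+1}}{v_i}=1+\frac1i+O\bigl(i^{-1}K_i^{-1/2}+i^{-3/2}\bigr).
\]
The error terms are summable by Lemma \ref{lem:series}. Hence $v_i/i\to\gamma\in(0,\infty)$. Since $\gamma_i\sim v_i/i$, we get $\gamma_i\to\gamma$, and \eqref{eqn:Vinc} follows as before. This proves (2), and (2) implies (3).

Suppose (1) fails, and let $(A_n)$ be a check of the $k_n$ largest observations that is passed by all Pareto laws. Then \eqref{eqn:baire} holds, but now only for the one intercept $a_0$. Construct $w$ as before, this time with $\sum\delta_ii^{-1}K_{i+2}^{-1/2}=\infty$. Then \eqref{eqn:w} holds and $\int_0^\infty w(t)(1+t)^{-1}dt=\infty$. Let $h$ move back and forth between $\gamma_-$ and $\gamma_+$ with speed $w(t)/(1+t)$, and put
\[
V(t)=a_0+t\,h(t).
\]
Then $|V'-h|\le w\le\gamma_-/2$ almost everywhere, so $V$ is increasing and $F$ is oscillating. Also $|V'(\tau_n+x)-h(\tau_n)|\le(1+x)w(\tau_n)$. Lemma \ref{lem:imitate} applies with $\gamma_n=h(\tau_n)$, and the imitated Pareto curve is $\Lambda_n(t)=a_0+\gamma_nt$. By \eqref{eqn:baire}, $F$ passes. So (3) fails.
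\end{proof}

\begin{Remark}\label{rem:subseq}
For checks of the $k_n$ largest observations, rejection along a subsequence is the most that can be achieved against all alternatives. Along a sufficiently sparse sequence of $n$, let a nondecreasing $V$ equal $a_0+\gamma_-t$ and $a_0+\gamma_+t$ alternately on the intervals $[t_n-1,2\log n]$. Such an interval contains $T_{(1)},\dots,T_{(k_n)}$ with probability tending to $1$. By \eqref{eqn:baire}, this oscillating distribution has $\limsup P_F(A_n)\ge1/N$.
\end{Remark}

\section{QQ plots: Choosing the threshold after seeing the data}\label{sec:free}

Now $k_n$ is only a lower limit on the number of points. The analyst may use any $k\ge k_n$ for which the plot looks straight. Fix $c>0$ and $0\le\nu<1/2$. Say that $\cS_{n,k}$ \emph{lies in the band} if for some line $\ell$,
\begin{equation}\label{eqn:band}
\bigl|ne^{-\ell(Y_{(j)})}-j\bigr|\le c\sqrt k\,(j/k)^\nu,\qquad1\le j\le k .
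\end{equation}
For $\nu=0$ this is the Kolmogorov--Smirnov band for a fitted Pareto tail. Larger values of $\nu$ tighten the band at the largest observations.

\begin{Theorem}\label{thm:free}
Assume \eqref{eqn:K}, let $c>0$ and $0\le\nu<1/2$, and put $\theta=(1-2\nu)/(2-2\nu)$. The check
\[
A_n:=[\,\cS_{n,k}\text{ lies in the band for some }k\in\{k_n,\dots,n\}\,]
\]
validates regular variation if and only if $\liminf_nk_n/n^\theta>0$. If this lower limit is $0$, there is an oscillating $F$ with $\liminf_nP_F(A_n)\ge P[\Xi_\nu<c]$, the nominal coverage of the band.
\end{Theorem}

\begin{Remark}
For $\nu=0$ we get \eqref{eqn:third}. The reason is that a band with $k$ points says almost nothing about the top $k^\theta$ of them. A corner of $V$ can hide among these points until there are enough data to move the threshold beyond it. The sufficiency half applies to every rule for selecting $k\ge k_n$. The necessity half concerns the freedom to choose, and makes no claim about a particular rule such as that of \citet{clauset:2009}.
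\end{Remark}

\begin{proof}
Pareto laws pass: take $k=n$ and the true line, and use \eqref{eqn:weighted}. Put $\lambda=1-\theta$, so that $\lambda<1$ and $(1-\nu)\lambda=1/2$. In Steps 1 and 2 we assume that $\liminf k_n/n^\theta>0$ and that $F$ passes.

\subsubsection*{Step 1: From the sample to the population.}
Fix $\mu\in(\nu,1/2)$, put $b=\mu-\nu$, and define
\[
\eps_{i,s}(t):=\exp\{(1-\nu)t-i/2-bs\}.
\]
By \eqref{eqn:weighted} there is $B$ such that, for all large $n$, the event $A_n$ meets the event
\[
\bigl[\,|U_{j:n}-j/n|\le Bn^{-1/2}(j/n)^\mu\text{ for all }j\le n\,\bigr].
\]
Take $n=\lceil e^i\rceil$ with $i$ large. Fix an outcome in the intersection, together with its $k$ and $\ell$, and let $\varphi=\ell\circ V$ and $s=\lceil\log(n/k)\rceil$. Since $k\ge k_n$, we have $s\le\lambda i+C_0$ for a constant $C_0$. If $x_j\ge s$, then $j\le k$, and dividing the two bounds by $j$ and by $j/n$ respectively gives
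\[
\bigl|e^{x_j-\varphi(T_{(j)})}-1\bigr|\le ce\,\eps_{i,s}(x_j),\qquad\bigl|e^{x_j-T_{(j)}}-1\bigr|\le B\eps_{i,s}(x_j).
\]
For the first inequality we used $(1/2-\nu)\log(n/k)\ge b(s-1)$.

Let $C_1=2e(ce+B)$ and $\eps_0=1/(C_1+3)$. Suppose $t\ge s+1$ and $\eps:=\eps_{i,s}(t)\le\eps_0$. For each $x_j\in[t-1,t+1]$, both $|\varphi(T_{(j)})-x_j|$ and $|T_{(j)}-x_j|$ are at most $C_1\eps$. Moreover $\eps^2\ge e^{2(1-\mu)t-i}\ge e^t/n$, so every closed subinterval of $[t-1,t+1]$ of length $\eps$ contains some $x_j$. Choose $j^\pm$ with $\pm(x_{j^\pm}-t)\in[C_1\eps,(C_1+1)\eps]$. Then $T_{(j^-)}\le t\le T_{(j^+)}$, and the monotonicity of $\varphi$ gives
\begin{equation}\label{eqn:feasible}
|\ell(V(t))-t|\le(2C_1+1)\,\eps_{i,s}(t)\qquad\text{whenever $t\ge s+1$ and $\eps_{i,s}(t)\le\eps_0$.}
\end{equation}

\subsubsection*{Step 2: Linking the lines.}
The thresholds found in Step 1 may jump up and down as $i$ varies, so we replace them by a monotone sequence. Call an integer $s\ge0$ \emph{feasible at level $i$} if some line $\ell$ satisfies \eqref{eqn:feasible}. Since $\eps_{i,s}$ decreases in $i$, an integer that is feasible at level $i+1$ is feasible at level $i$. Let $s_i$ be the least feasible integer at level $i$, let $\ell_i$ be a corresponding line, and let $\gamma_i$ be its slope. Then $s_i$ is nondecreasing and $s_i\le\lambda i+C_0$.

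If $s_i=s$ for all large $i$, then $\ell_i(V(t))\to t$ for every $t\ge s+1$. Taking ratios of increments shows that $V$ is affine and increasing on $[s+1,\infty)$, and \eqref{eqn:Vinc} holds.

Otherwise $s_i\to\infty$. Put $d_i:=\eps_{i,s_i}(s_{i+1})$. Since $(1-\nu)s_{i+1}\le i/2+C$, we have $d_i\le Ce^{-bs_i}\to0$. For $t\in[s_{i+1}+1,s_{i+1}+2]$,
\[
\eps_{i+1,s_{i+1}}(t)\le\eps_{i,s_i}(t)\le e^2d_i ,
\]
so for large $i$, \eqref{eqn:feasible} applies to both lines on this interval:
\begin{equation}\label{eqn:overlap}
|\ell_i(V(t))-t|+|\ell_{i+1}(V(t))-t|\le Cd_i,\qquad s_{i+1}+1\le t\le s_{i+1}+2 .
\end{equation}
The increment of $V$ over the interval therefore equals both $\gamma_i(1+O(d_i))$ and $\gamma_{i+1}(1+O(d_i))$. Thus $|\log(\gamma_{i+1}/\gamma_i)|\le Cd_i$.

We claim that $\sum d_i<\infty$. If $s_{i+1}=s_i$, then
\[
d_i=\exp\{(1-\nu-b)s_i-i/2\}\le Ce^{-b\lambda i}.
\]
For the indices with $s_{i+1}>s_i$, the integers $s_i$ are distinct and $d_i\le Ce^{-bs_i}$. This proves the claim, and so $\gamma_i\to\gamma\in(0,\infty)$. Finally, \eqref{eqn:feasible} gives
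\begin{equation}\label{eqn:cover}
|\ell_i(V(t))-t|\le Ce^{-bs_i}\to0,\qquad\lambda i+C_0+1\le t\le\lambda i+C_0+3 .
\end{equation}
Since $\lambda<1$, every interval $[t,t+1]$ with $t$ large lies in one of these intervals. Hence \eqref{eqn:Vinc} holds.

\subsubsection*{Step 3: Necessity.}
Suppose $\liminf k_n/n^\theta=0$. Choose integers $N_1<N_2<\cdots$ recursively so that the numbers $z_m:=\log\bigl(N_m/(2Dk_{N_m})\bigr)$ satisfy $z_1>0$ and
\begin{equation}\label{eqn:sparse}
z_{m+1}\ge z_m+1,\qquad e^{z_m}\bigl(2Dk_{N_{m+1}}/N_{m+1}^\theta\bigr)^{1-\nu}\le1/m .
\end{equation}
Let $z_0=0$, and let $V$ be continuous, with $V(0)=0$ and with slope alternately $1$ and $2$ on the intervals $[z_m,z_{m+1}]$. The corresponding $F$ is oscillating.

For $N_m\le n<N_{m+1}$, let $k$ be the number of $T_i$ exceeding $z_m$. It is binomial with mean $ne^{-z_m}$, which is at least $2k_n$ by \eqref{eqn:K}. So $P[k\ge k_n]\to1$. Given $k$, the variables $u_j=e^{z_m-T_{(j)}}$, $j\le k$, are the order statistics of a uniform sample of size $k$. Take the line $\ell$ with $\ell(V(t))=t-z_m+\log(n/k)$ on $[z_m,z_{m+1}]$. Put $u_j'=(n/k)e^{-\ell(Y_{(j)})}$ and $q=e^{z_m-z_{m+1}}$.

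If $u_j\ge q$, then $u_j'=u_j$. If $u_j<q$, then both $u_j$ and $u_j'$ lie in $[0,\sqrt{qu_j}\,]$, because $\ell\circ V$ has slope at least $1/2$. In both cases $|u_j'-u_j|\le q^{1-\nu}u_j^\nu$. Since $(1-\nu)\theta=1/2-\nu$, \eqref{eqn:sparse} gives $\sqrt k\,q^{1-\nu}\le\sqrt{N_{m+1}}\,q^{1-\nu}\le1/m$. Therefore
\[
\sqrt k\max_{j\le k}\frac{|u_j'-u_j|}{(j/k)^\nu}\le\frac1m\Bigl(\max_{j\le k}\frac{ku_j}j\Bigr)^\nu\cinP0 .
\]
By \eqref{eqn:weighted}, $\sqrt k\max_{j\le k}|u_j'-j/k|(j/k)^{-\nu}\Rightarrow\Xi_\nu$. Condition \eqref{eqn:band} says precisely that this quantity is at most $c$. Hence $\liminf P_F(A_n)\ge P[\Xi_\nu<c]>0$.
\end{proof}

\section{Generalized Pareto plots and the extreme value condition}\label{sec:gp}

In this section $F$ is any distribution on $\R$. Put $H_\xi(t)=\int_0^te^{\xi x}dx$. Then $F$ is in the maximal domain of attraction with index $\xi$ if and only if, for some function $a(\cdot)>0$,
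\begin{equation}\label{eqn:ERV}
\frac{Q(t+x)-Q(t)}{a(t)}\to H_\xi(x)\qquad(t\to\infty)
\end{equation}
for all real $x$ \citep[Theorem 1.1.6]{dehaan:ferreira:2006}. It suffices to verify this for $x\in[0,1]$. Indeed, comparing increments over $[t+x,t+x+\frac12]$ then gives $a(t+x)/a(t)\to e^{\xi x}$ for $x\in[0,\frac12]$, and general $x$ follow by adding increments.

The generalized Pareto laws have $Q(t)=u+\sigma H_\xi(t)$, with $u,\xi\in\R$ and $\sigma>0$. Let $\mathcal G$ be the family of inverses of these maps on $\R$, extended by $\pm\infty$ outside their ranges. The \emph{generalized Pareto versions} of \eqref{eqn:stats} and \eqref{eqn:band} are obtained by replacing $\ell(Y_{(j)})$ with $\ell(X_{(j)})$, $\ell\in\mathcal G$, where $X_{(j)}$ is the $j$th largest observation. They ask whether the exponential QQ plot of the residuals from some generalized Pareto fit is close to the diagonal. A check \emph{validates the extreme value condition} if all generalized Pareto laws pass and every $F$ that passes satisfies \eqref{eqn:ERV} for some $\xi\in\R$.

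\begin{Theorem}\label{thm:gp}
Assume \eqref{eqn:K}, and let $c$, $\nu$ and $\theta$ be as in Theorem \ref{thm:free}.
\begin{enumerate}
\item The generalized Pareto version of $[\beta_n\le c]$ validates the extreme value condition if and only if $\sum_n1/(n\sqrt{k_n})<\infty$.
\item The generalized Pareto version of the check in Theorem \ref{thm:free} validates the extreme value condition if and only if $\liminf_nk_n/n^\theta>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Generalized Pareto laws pass, as we see by taking $\ell=Q^{-1}$. The family $\mathcal G$ contains the increasing affine functions of $\log x$. So the oscillating distributions of Theorems \ref{thm:fixed} and \ref{thm:free} still pass, which proves necessity.

For sufficiency we compare shape parameters through the ratio of spacings of \citet{pickands:1975}. Suppose $\ell\in\mathcal G$ has shape $\xi$, and $|\ell(Q(t))-t|\le\eta\le1/12$ at $t=z$, $z+\frac13$ and $z+\frac23$. Then
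\[
\log\frac{Q(z+\frac23)-Q(z+\frac13)}{Q(z+\frac13)-Q(z)}=\log H_\xi(q)-\log H_{-\xi}(p)
\]
for some $p$ and $q$ within $2\eta$ of $1/3$. The right side equals $\xi/3$ when $p=q=1/3$, and $0\le(\log H_{\pm\xi})'(x)\le|\xi|+1/x$ for $x>0$. Hence
\begin{equation}\label{eqn:pickands}
\Bigl|3\log\frac{Q(z+\frac23)-Q(z+\frac13)}{Q(z+\frac13)-Q(z)}-\xi\Bigr|\le C\eta(1+|\xi|)
\end{equation}
with an absolute constant $C$.

Let $F$ pass. Lemma \ref{lem:transfer} and the derivations of \eqref{eqn:feasible}, \eqref{eqn:overlap} and \eqref{eqn:cover} use only monotonicity. So they hold with $Q$ in place of $V$ and with functions $\ell_i\in\mathcal G$, of shapes $\xi_i$, say. If in case (2) the $s_i$ are bounded, then $\ell_i(Q(t))\to t$ for all large $t$. By \eqref{eqn:pickands}, $\xi_i$ converges to some $\xi$, and ratios of increments show that $Q$ is eventually an increasing affine function of $H_\xi$. This gives \eqref{eqn:ERV}.

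In the remaining cases there are points $z_i$ such that $\ell_i$ and $\ell_{i+1}$ both have error at most $\eta_i$ at $z_i$, $z_i+\frac13$ and $z_i+\frac23$, where $\sum\eta_i<\infty$. In case (2) this is \eqref{eqn:overlap}. In case (1), average the sum of the six squared errors over $z\in[i+2,i+\frac73]$ and use \eqref{eqn:transfer}, which gives $\eta_i=CK_i^{-1/2}$. By \eqref{eqn:pickands},
\[
|\xi_{i+1}-\xi_i|\le C\eta_i(1+|\xi_i|)
\]
for large $i$. So $\xi_i$ is bounded, and therefore converges to some $\xi\in\R$. Every interval $[t,t+1]$ with $t$ large lies in a window on which $Q(s)=u_i+\sigma_iH_{\xi_i}(s+o(1))$ uniformly, by \eqref{eqn:transfer} or \eqref{eqn:cover}. This gives \eqref{eqn:ERV} for $x\in[0,1]$, with $a(t)=\sigma_ie^{\xi_it}$.
\end{proof}

\section{Slope of the LS line through a plot that passes}\label{sec:ls}

We return to positive data and a fixed threshold $k=k_n$. Let $\hat\gamma_n$ be the slope of the least squares line through all of $\cS_{n,k}$:
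\[
\hat\gamma_n=\sum_{j\le k}\omega_jY_{(j)},\qquad\omega_j=\frac{x_j-\bar x}{\sum_{l\le k}(x_l-\bar x)^2},\qquad\sum_{j\le k}\omega_j^2\sim\frac1k ,
\]
where $\bar x$ is the mean of $x_1,\dots,x_k$. The Pareto case of the central limit theorem of \citet{kratz:resnick:1996} states that
\begin{equation}\label{eqn:KR}
\sqrt k\,\Bigl(\sum_{j\le k}\omega_jT_{(j)}-1\Bigr)\Rightarrow N(0,2).
\end{equation}
For other distributions, the corresponding limit is usually obtained by assuming regular variation, a second order condition, and a bound on $k_n$ in terms of the unknown second order function. When $k_n$ grows like a power of $n$, the behavior of the check can replace all three assumptions.

\begin{Theorem}\label{thm:ls}
Let $k_n\to\infty$ be nondecreasing and regularly varying with index $\kappa\in[0,1)$. Let $c>0$ and let $\Delta$ be as in \eqref{eqn:null}.

{\rm(a)} If $\kappa>0$, the following are equivalent for any distribution $F$ on $(0,\infty)$.
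\begin{enumerate}
\item $\liminf_nP_F[\Delta_n\le c]\ge P[\Delta\le c]$.
\item For some $a\in\R$ and $\gamma>0$, \ $k_n\int_{t_n}^{t_n+1}(V(t)-a-\gamma t)^2\,dt\to0$.
\item $\Delta_n\Rightarrow\Delta$.
\end{enumerate}
They imply $\bar F(x)\sim e^{a/\gamma}x^{-1/\gamma}$ and $\sqrt{k_n}\,(\hat\gamma_n/\gamma-1)\Rightarrow N(0,2)$.

{\rm(b)} If $\kappa=0$, there is an $F$ satisfying \eqref{eqn:RV} with $\alpha=1$ for which $\Delta_n\Rightarrow\Delta$ but $\sqrt{k_n}\,(\hat\gamma_n-1)\cinP\infty$.
\end{Theorem}

\begin{proof}
By the standard properties of regular variation \citep{bingham:1987}, \eqref{eqn:K} holds, $K_{i+1}/K_i\to e^{\kappa/(1-\kappa)}$, and $k_n/K_i$ is bounded away from $0$ and $\infty$ when $t_n-i$ is bounded. Steps 1--4 prove (a). There $K_i$ grows geometrically.

\subsubsection*{Step 1: From local lines to one line.}
Suppose that affine functions $\Lambda_i$ satisfy $\|V-\Lambda_i\|_{L^2[i+1,i+3]}\le\eta_i$, where $\eta_i=O(K_i^{-1/2})$. Comparing on $[i+2,i+3]$ gives
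\[
|\Lambda_{i+1}(t)-\Lambda_i(t)|\le C(\eta_i+\eta_{i+1})(1+|t-i|),\qquad t\in\R .
\]
So $\Lambda_i$ converges to an affine function $\Lambda(t)=a+\gamma t$, and on $[i+1,i+3]$ we have $|\Lambda-\Lambda_i|\le C\sum_{l\ge i}(1+l-i)\eta_l$. By the geometric growth of $K_i$,
\begin{equation}\label{eqn:global}
\|V-\Lambda\|_{L^2[i,i+1]}=O(K_i^{-1/2}).
\end{equation}
If $\eta_i=o(K_i^{-1/2})$, then \eqref{eqn:global} holds with $o$ in place of $O$, and that statement is equivalent to (2) when $\gamma>0$.

Under (1), $F$ passes $[\beta_n\le M^2c]$. The proof of Theorem \ref{thm:fixed} shows that the lines of Lemma \ref{lem:transfer} have slopes converging to a positive limit. Taking $\Lambda_i=\ell_i^{-1}$ gives \eqref{eqn:global} with $\gamma>0$.

\subsubsection*{Step 2: The possible limits of $\Delta_n$.}
Assume \eqref{eqn:global} with $\gamma>0$, and put $\rho=(V-\Lambda)/\gamma$. Since $t+\rho(t)$ is nondecreasing, the last argument in the proof of Lemma \ref{lem:transfer} gives
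\begin{equation}\label{eqn:sup}
\sup_{[i,i+1]}|\rho|=O(K_i^{-1/3}).
\end{equation}
In \eqref{eqn:Deltarep} take $\ell_n=\Lambda^{-1}$, so that $G_n=(\sqrt k\,\rho(T_{(j)}))_{j\in J_n}$. Compare this with the non-random function
\[
g_n(u):=\sqrt k\,\rho(t_n-\log u)\,1_{[e^{-M},1]}(u).
\]
We have $\|g_n\|=O(1)$ and $\sup g_n^2=O(k^{1/3})$. We claim that
\begin{equation}\label{eqn:lln}
\|G_n\|^2-\|g_n\|^2\cinP0,\qquad\langle G_n-g_n,f\rangle\cinP0\quad\text{for each }f\in L^2(0,1).
\end{equation}
The variables $U_i'=e^{t_n-T_i}$ are iid uniform on $(0,n/k)$. The sample points with rank in $J_n$, and those with $U_i'\in[e^{-M},1]$, differ by $O_P(\sqrt k)$ points. With probability tending to $1$ all of these have $T_i\in[t_n-1,t_n+M+1]$. So by \eqref{eqn:sup},
\[
\|G_n\|^2=\frac1k\sum_{i\le n}g_n(U_i')^2+O_P(k^{-1/6}).
\]
The first term on the right has mean $\|g_n\|^2$ and variance at most $k^{-1}\int g_n^4=O(k^{-2/3})$. This proves the first part of \eqref{eqn:lln}. If $f$ is Lipschitz, the same argument together with \eqref{eqn:tailproc} gives
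\[
\langle G_n,f\rangle=\frac1k\sum_{i\le n}g_n(U_i')f(U_i')+o_P(1)=\langle g_n,f\rangle+o_P(1).
\]
General $f$ follow by approximation, since $\|G_n-g_n\|=O_P(1)$.

Every subsequence has a further subsequence along which $g_n\to g$ weakly and $\|g_n\|^2\to\|g\|^2+d$, for some $g$ and some $d\ge0$. Since $I-\Pi$ has rank two, along it $\|\Pi g_n\|^2\to\|\Pi g\|^2+d$. By \eqref{eqn:lln}, $\|\Pi_nG_n\|^2$ has the same limit in probability. The sequence $\Pi_nZ_n$ is tight in $L^2(0,1)$, so covering a compact set by finitely many small balls and using \eqref{eqn:lln} gives $\langle G_n-g,\Pi_nZ_n\rangle\cinP0$. Expanding the square in \eqref{eqn:Deltarep}, we obtain along this subsequence
\begin{equation}\label{eqn:limit}
\Delta_n\Rightarrow\bigl(\|\Pi Z+\Pi g\|^2+d\bigr)/v .
\end{equation}

\subsubsection*{Step 3: The equivalences.}
Assume (1). By \eqref{eqn:limit} and the portmanteau theorem,
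\[
P[\|\Pi Z+\Pi g\|^2+d\le cv]\ge P[\|\Pi Z\|^2\le cv].
\]
Lemma \ref{lem:anderson} forces $\Pi g=0$ and $d=0$. The subsequence was arbitrary, so $\|\Pi g_n\|\to0$. This says that $V$ is within $o(k_n^{-1/2})$ of an affine function in $L^2[t_n,t_n+M]$. Take $n=n_i$ and repeat Step 1 with $\eta_i=o(K_i^{-1/2})$. The limiting line is again $\Lambda$, because $V-\Lambda\to0$. This gives (2).

If (2) holds, then $\|g_n\|\to0$, and \eqref{eqn:limit} gives (3). Since $\Delta$ has a continuous distribution, (3) implies (1).

\subsubsection*{Step 4: The slope.}
Assume (2). By \eqref{eqn:sup}, $V(t)-a-\gamma t\to0$, which gives the asymptotic form of $\bar F$. Next,
\[
\hat\gamma_n/\gamma=\sum_{j\le k}\omega_jT_{(j)}+\sum_{j\le k}\omega_j\rho(T_{(j)}).
\]
By \eqref{eqn:KR} and the Cauchy--Schwarz inequality it suffices to show that $\sum_{j\le k}\rho(T_{(j)})^2\cinP0$. With probability tending to $1$ this sum is at most $\sum_{i\le n}\rho(T_i)^21_{[T_i>\tau_n]}$, whose mean is
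\[
n\int_{\tau_n}^\infty\rho(t)^2e^{-t}\,dt\le Ck_n\sup_{i\ge\tau_n-1}\int_i^{i+1}\rho(t)^2\,dt\to0 .
\]

\subsubsection*{Step 5: Proof of {\rm(b)}.}
Now $y_i:=K_i^{-1/2}$ decreases to $0$ and $y_{i+1}/y_i\to1$. Choose $m_i\uparrow\infty$ so slowly that $m_{i+1}-m_i$, $m_iy_i$ and $m_i(1-y_{i+1}/y_i)$ all tend to $0$. Let $h\ge0$ be linear between integers, with $h(i)=m_iy_i$ for large $i$. Then $h(t)\to0$, and the slope of $h$ on $[i,i+1]$ is $o(y_i)$. Put $V(t)=\int_0^t(1+h)$, so that \eqref{eqn:Vinc} holds with $\gamma=1$. With $\gamma_n=1+h(\tau_n)$ we have $|V'(\tau_n+x)-\gamma_n|\le x\cdot o(k_n^{-1/2})$ uniformly in $x\ge0$. By Lemma \ref{lem:imitate}, \eqref{eqn:null} and \eqref{eqn:KR}, it follows that $\Delta_n\Rightarrow\Delta$ and $\hat\gamma_n=\gamma_n+O_P(k_n^{-1/2})$. But $\sqrt{k_n}\,(\gamma_n-1)\to\infty$, because $m_i\to\infty$.
\end{proof}

\end{document}
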